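# Redundancy determines the deterministic competitive ratio of right-sizing with on/off components

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lazy Capacity Provisioning (LCP) right-sizes a pool of identical servers at no more than 3 times the optimal cost. This paper asks what replaces the 3 when a service runs on several on/off components. We assume that energy and switching costs are additive, and that each timeslot's delay cost is an arbitrary nonnegative multiple of a member of a given family of nonincreasing set functions. For every such family, we prove that the optimal deterministic competitive ratio equals a "redundancy index" defined by linear programming. One algorithm, which couples copies of LCP through prices, attains this ratio for all families. The matching lower bound allows any finite prediction window. It holds for all switching costs if the components' energy costs vary independently over time, and for suitably chosen switching and energy costs if these are fixed. For finite, nonzero delay costs that vanish when everything is on, the ratio is 3 exactly when the cost of leaving components off is fractionally subadditive. Additionally, for monotone submodular energy and delay costs on a compact sublattice, we show that LCP itself is 3-competitive in every dimension and that a randomized variant is 2-competitive.**

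## I. Introduction

An idle server wastes energy, but a sleeping server is costly to wake. A data center that adapts its capacity to its load must balance these costs without knowing the future load. Lin, Wierman, Andrew and Thereska [1] formalized this "right-sizing" problem and introduced Lazy Capacity Provisioning (LCP), which is 3-competitive for a pool of identical servers. When server counts are integers, no deterministic algorithm does better [2].

Many services are not a single pool. They run on tiers, replicas, caches and links, each of which can sleep separately, so the decision in each timeslot is a vector. The authors of [1] found no natural vector version of LCP, and the general guarantees obtained since then grow with the dimension $d$. For continuous decisions and convex costs, the optimal ratio is $\Theta(d)$ [3]–[5]. For integer numbers of servers of $d$ types, the best bounds we know are $2d+1+\epsilon$ from above [6] and $2d$ from below [7].

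However, dimension does not distinguish a pipeline that needs all of its $d$ stages from a replica group that needs any one of its $d$ members. This paper therefore asks about the individual service. *Given how delay depends on which components are awake, what is the best competitive ratio, and for which services is it still 3?*

We make three contributions. First, we identify a vector setting in which LCP works unchanged (Section III). If energy and delay costs are monotone and submodular, then LCP is 3-competitive in every dimension, and a randomized variant is 2-competitive.

Second, we answer the question for deterministic algorithms, on/off components, additive energy costs and arbitrary nonincreasing delay costs of arbitrary intensity. This is the main result. We define the *redundancy index* of a delay function and prove that it is a lower bound on the competitive ratio, taken in the worst case over energy costs (Section IV). The dual of the linear program defining the index yields an algorithm, *Priced LCP*, that meets the bound exactly (Section V).

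Third, we evaluate the index for several kinds of service (Section VI). We characterize when it equals 3. If a fixed penalty is charged whenever more than $s<d$ components sleep, it is $2s+3$. For load sharing with a quadratic cost, it is asymptotically $\sqrt{2d}$. We also remove both the $\epsilon$ and the convexity assumption from the bound of [6] (Section VIII).

## II. Model formulation

### A. General model

Let $N=\{1,\dots,d\}$ be the set of components. A state is the set $x\subseteq N$ of active components. For $p\in\mathbb R^d$, write $p(x)=\sum_{j\in x}p_j$. Waking component $j$ costs $\beta_j>0$.

A *delay function* is a map $h:2^N\to[0,\infty]$ such that $h(N)<\infty$ and $h(x)\ge h(y)$ whenever $x\subseteq y$. Infinite values express hard constraints. A service is described by a nonempty family $\mathcal H$ of delay functions, none identically zero.

The operating cost in timeslot $t$ is $g_t(x)=e_t(x)+h_t(x)$. Here $e_t\in[0,\infty)^d$ gives the energy costs, and $h_t$ is either zero or a positive multiple of a member of $\mathcal H$. With $x_0=\emptyset$, a schedule $X=(x_1,\dots,x_T)$ has cost

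$$cost(X)=\sum_{t=1}^T g_t(x_t)+\sum_{t=1}^T\beta(x_t\setminus x_{t-1}).\tag{1}$$

We denote the second sum by $cost_s(X)$ and an optimal schedule by $X^*$.

An online algorithm with prediction window $w$ chooses $x_t$ knowing $g_1,\dots,g_{t+w}$. It is *$c$-competitive* if its cost is at most $c\cdot cost(X^*)$ plus a constant independent of $T$ and of the $g_t$. All our upper bounds hold with $w=0$ and no additive constant.

### B. Special cases

*1) Example 1: Availability.* The service works in the states of an upward closed family that contains $N$ but not $\emptyset$. For instance, it may need a quorum of replicas or a path of powered links. In working states $h=0$. Elsewhere, $h=1$ for a soft requirement and $h=\infty$ for a hard one.

*2) Example 2: Critical paths.* A request passes through an acyclic graph of stages, and stage $j$ takes $a_j\ge0$ longer when its accelerator sleeps. Then $h(x)=\max_P\{c_P+a(P\setminus x)\}$, where $c_P\ge0$ is the latency of path $P$ with everything active.

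*3) Example 3: Load sharing.* A load $\lambda_t$ is divided equally among the active servers and one permanent server, whose idle power is not counted. A server with load $u$ incurs the load-dependent cost $u^\alpha$, where $\alpha>1$, as in the lower bound instances of [1]. Then $h_t=\lambda_t^\alpha h$ with $h(x)=(1+|x|)^{1-\alpha}$.

## III. Lazy capacity provisioning with vectors

Before designing a new algorithm, we determine how far the existing one goes. This section allows discrete or continuous capacities and nonadditive energy costs.

Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. The states form a compact set $\mathcal X\subseteq[0,\infty)^d$ that contains $x_0=0$ and is closed under both operations. The switching cost is $\beta\cdot(x_t-x_{t-1})^+$. A function $f$ is *submodular* if $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$.

We call an instance *complementary* if each $g_t$ is finite somewhere and equals $e_t+h_t$, where $e_t,h_t:\mathcal X\to[0,\infty]$ are lower semicontinuous and submodular, $e_t$ is nondecreasing, and $h_t$ is nonincreasing. This covers nonnegative closed convex costs on an interval. It also covers sums of bottleneck delays $\max_j\phi_j(x_j)$ with $\phi_j\ge0$ nonincreasing, and constraints $x_i\le kx_j$ that tie servers to racks.

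For $\theta\in[0,1]$, define

$$J_t^\theta(x_1,\dots,x_t)=cost(x_1,\dots,x_t)-\theta\,\beta\cdot x_t .\tag{2}$$

On complementary instances, $J_t^\theta$ has a greatest minimizer. Denote its last entry by $y_t(\theta)$. Since $J_t^0$ charges for waking and $J_t^1$ charges for sleeping, the lower and upper bounds of [1] are $x_t^L=y_t(0)$ and $x_t^U=y_t(1)$. LCP sets

$$x_t=(x_{t-1}\vee x_t^L)\wedge x_t^U .$$

**Theorem 1.** *On complementary instances of any dimension, the following hold, where $X^*$ is the greatest optimal schedule.*

*(i) In every coordinate, LCP pays no more switching cost than $X^*$. Its total cost is at most $2\,cost(X^*)+cost_s(X^*)$, so it is 3-competitive.*

*(ii) Drawing $\theta$ once, uniformly from $[0,1]$, and playing $y_t(\theta)$ has expected cost at most $2\,cost(X^*)$. If $\mathcal X$ and the $g_t$ are convex, the deterministic choice $\int_0^1y_t(\theta)\,d\theta$ satisfies the same bound.*

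Theorem 1 is proven in Appendix A. The rule in (ii) applies the random bias of [8] in the single direction $\beta$. Already for $d=1$, the 3 is optimal for deterministic discrete algorithms, and the 2 is optimal for randomized or continuous ones [2], [9].

When components can replace one another, the two bounds need not be ordered. Suppose that the first timeslot requires at least one of two components, with $\beta=(1,4)$ and $e_1=(2,1)$. Then $x_1^L=\{1\}$ and $x_1^U=\{2\}$, so there is no interval to stay in. We now return to the model of Section II, which allows any pattern of replacement.

## IV. The redundancy index

Suppose an online algorithm is in state $z$ and suffers delay $h(z)$. Its choice is difficult if there are many ways to reduce the delay and they have few components in common. The following program measures this.

For $z$ with $h(z)>0$, let $\rho(h,z)$ be the value of

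$$\begin{aligned}\text{maximize}\quad&\textstyle\sum_x\mu_x\\ \text{subject to}\quad&\textstyle\sum_{x\ni j}\mu_x\le2\quad\text{for all }j\notin z,\\ &\textstyle\sum_x\mu_xh(x)\le h(z),\qquad\mu\ge0.\end{aligned}\tag{3}$$

Here $x$ ranges over the states $x\supseteq z$ with $h(x)<\infty$. The delay constraint is omitted if $h(z)=\infty$. The *redundancy index* is

$$\rho(h)=\max_{z:\,h(z)>0}\rho(h,z),\qquad\rho(\mathcal H)=\sup_{h\in\mathcal H}\rho(h).$$

It is unchanged by scaling $h$. It lies in $[1,2d+1]$, because $z$ receives weight at most 1 and the other states together receive at most $2d$.

For one component with $h(\emptyset)=1$ and $h(N)=0$, the optimum puts weight 2 on "on" and weight 1 on "off". This is the 3 of [1]. In general, a solution of (3) describes a population of offline schedules whose *combined* cost an online algorithm can be forced to pay.

**Theorem 2.** *Fix $\mathcal H$, a finite prediction window $w$, and $c<\rho(\mathcal H)$.*

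*(i) For every $\beta$, no deterministic online algorithm is $c$-competitive.*

*(ii) There are positive vectors $\beta$ and $e$ for which no deterministic online algorithm is $c$-competitive even on the instances with $e_t=e$ for all $t$.*

Theorem 2 is proven in Appendix B.

## V. Priced lazy capacity provisioning

The index examines one delay function and one state at a time, and it ignores $\beta$. An adversary might hope to do better by mixing functions and steering the algorithm through many states. The algorithm below shows that it cannot.

The dual of (3) is

$$\begin{aligned}\text{minimize}\quad&2p(N)+s\,h(z)\\ \text{subject to}\quad&p(x)+s\,h(x)\ge1\quad\text{for all }x\supseteq z\text{ with }h(x)<\infty,\\ &p\ge0,\quad s\ge0,\quad p_j=0\text{ for }j\in z.\end{aligned}\tag{4}$$

If $h(z)=\infty$, we require $s=0$ and read $s\,h(z)$ as 0.

The algorithm uses the prices $p$ to convert delay into credit for individual components. Each component keeps a balance, to which credit is added and from which its energy cost is deducted. It wakes when the balance reaches $\beta_j$ and sleeps when the balance would become negative.

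**Algorithm 1. *Priced LCP (PLCP).*** *Start with balances $\Delta_{0,j}=0$. In timeslot $t$:*

*1) Set $q=0$ and $\sigma=0$. Compute the credit that each component needs in order to be active:*

$$r_j=\begin{cases}(e_{t,j}-\Delta_{t-1,j})^+,&j\in x_{t-1};\\ \beta_j+e_{t,j}-\Delta_{t-1,j},&j\notin x_{t-1}.\end{cases}$$

*2) Let $z=\{j:q_j=r_j\}$. While $\sigma<1$ and $h_t(z)>0$, repeat the following. Take an optimal solution $(p,s)$ of (4) for $(h_t,z)$. Add $\tau(p,s)$ to $(q,\sigma)$, where $\tau$ is the largest step that keeps $q\le r$ and $\sigma\le1$. Update $z$.*

*3) Set $x_t=z$, $q_t=q$ and $\Delta_{t,j}=(\Delta_{t-1,j}+q_{t,j}-e_{t,j})^+$.*

Since $(p,s)\ne0$ and $p$ vanishes on $z$, each iteration either enlarges $z$ or makes $\sigma=1$. Thus a timeslot needs at most $d+1$ iterations.

Each component behaves as scalar LCP would if it paid $e_{t,j}$ for being on and $q_{t,j}$ for being off. The clipped balance form of that rule appears in [11]. The analysis needs two of its properties.

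**Lemma 1.** *For every component $j$:*

*(a) the energy and switching cost that PLCP pays for $j$ is at most $2\sum_tq_{t,j}$;*

*(b) the energy and switching cost that any schedule $Y$ pays for $j$ is at least $\sum_{t:\,j\in y_t}q_{t,j}$.*

Part (a) matches the objective of (4), and part (b) matches its constraints. This gives the main result.

**Theorem 3.** *In the model of Section II, $cost(X^{PLCP})\le\rho(\mathcal H)\,cost(X^*)$ on every instance. Hence, for every $\mathcal H$, every $\beta$ and every finite $w$, the optimal deterministic competitive ratio is exactly $\rho(\mathcal H)$.*

Lemma 1 and Theorem 3 are proven in Appendix C.

Note that PLCP is never told $\mathcal H$, so it is optimal for all services at once. Also, although (4) can have exponentially many constraints, it need not be solved exactly. The same proof shows that using feasible solutions of value at most $c$ gives a $c$-competitive algorithm.

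## VI. Case studies

Theorem 3 reduces the search for optimal deterministic algorithms to a static calculation. We carry it out for several services. The corollaries are proven in Appendix D.

### A. When is the ratio still 3?

In this subsection, $h$ is finite and nonzero, with $h(N)=0$. Let $H(U)=h(N\setminus U)$ be the cost of leaving the set $U$ asleep. Recall [12] that $H$ is *fractionally subadditive* if $H(U)\le\sum_{S\subseteq U}\nu_SH(S)$ whenever $\nu\ge0$ and $\sum_{S\ni j}\nu_S\ge1$ for all $j\in U$.

**Corollary 1.** *For such $h$, we have $\rho(h)\ge3$, with equality if and only if $H$ is fractionally subadditive.*

A weaker way to rule out redundancy is *subadditivity*, $H(U\cup U')\le H(U)+H(U')$. It says that two simultaneous outages cost no more than the two separately. This is not enough for a constant ratio.

**Corollary 2.** *Among such $h$ with $H$ subadditive, the supremum of $\rho(h)$ is $(1+o(1))\ln d/\ln\ln d$ as $d\to\infty$.*

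### B. How much does redundancy cost?

*Impact of spare components:* In Example 1, a *cut* is a set $C$ such that the service fails in state $N\setminus C$.

**Corollary 3.** *In Example 1, let $k$ be the largest size of an inclusion-minimal cut. Then $\rho(h)=2k+1$ for a soft requirement and $\rho(h)=2k$ for a hard one.*

A service that tolerates any $s$ sleeping components, and no more, has $k=s+1$. Each spare therefore adds exactly 2 to the ratio, whatever the size of the system.

*Impact of parallel stages:* In Example 2, take a path $P$ attaining $h(z)$. Set $s=1/h(z)$, with $p_j=sa_j$ on $P\setminus z$ and $p_j=0$ elsewhere. This is feasible for (4) and has value at most 3. Thus crediting the sleeping components on the current critical path is 3-competitive on every graph.

*Impact of load sharing:* In Example 3, any server can replace any other, but each gives only partial relief. The ratio is then unbounded but sublinear.

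**Corollary 4.** *In Example 3 with fixed $\alpha>1$, we have $\rho(h)=(1+o(1))(2d)^{1-1/\alpha}$ as $d\to\infty$.*

## VII. Related work

The scalar problem of [1] has optimal ratio 2 with continuous states [9], [10]. With integer states, the optimal ratio is 3 for deterministic algorithms and 2 for randomized ones [2]. For vectors, Sellke [3] obtains $d+1$ by averaging minimizers of the work function over linear perturbations in all directions. The proof of Theorem 1(ii) follows his accounting, and submodularity lets one direction suffice.

The closest work is that of Albers and Quedenfeld on $d$ server types. For convex load-dependent costs, they obtain $2d+1$ when the cost functions are fixed and $2d+1+\epsilon$ when they vary [6]. For fixed load-independent costs, they prove that $2d$ is optimal [7]. Our Lemma 4 is a form of the telescoping bound in [6]. The widely separated scales used for Theorem 2(ii) follow the idea of their lower bound in [7].

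Two other works are close in technique. Koufogiannakis and Young [13] solve online covering problems by raising all variables of a violated constraint at equal cost rates. Their ratio is the largest number of variables in a constraint, and the prices used for Corollaries 3 and 5 are of this kind. Cicalese and Laber [14] study the evaluation of functions whose inputs must be bought. They choose charging rates by a linear program and characterize the extremal ratio by maximizing its value over restrictions of the function. PLCP adopts that pattern. Program (3), which trades graded delay against repeated switching, and the resulting characterization are, to our knowledge, new.

Zhang and Conitzer [15] obtain constant ratios for combinatorial ski rental, where purchases are permanent, under assumptions of submodular type.

Finally, (1) is a metrical task system [16], and comparing an algorithm with a population of offline schedules is a classical method there and for server problems [17]. The general bound of [16] is $2^{d+1}-1$ in our setting. For a task system with a prescribed task set, determining the best ratio is PSPACE-hard in general [18].

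## VIII. Extensions

PLCP also applies to pools. Suppose there are $k$ server types with finitely many servers each, and servers of one type share their energy and switching costs. Let each $h_t$ be a nonnegative, nonincreasing function of the $k$ server counts that is finite when all servers are active.

**Corollary 5.** *This problem has a deterministic $(2k+1)$-competitive algorithm, and no smaller deterministic ratio holds for the whole class.*

The class contains the time-varying model of [6], since $n(f(\lambda/n)-f(0))$ is nonnegative and nonincreasing in $n$ for convex increasing $f$. The upper bound therefore improves $2k+1+\epsilon$ to $2k+1$ there. Our lower bound uses a delay function outside that model, so it does not close the remaining gap between $2k$ and $2k+1$ in [6].

Theorem 3 has two limits. First, it concerns deterministic algorithms, and Theorem 1 shows that randomization can help. Second, if the energy costs are restricted, for example to given hardware under one common electricity price, then the index is still an upper bound but need not be tight. We do not determine the exact ratios in those settings.

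## IX. Summary and concluding remarks

For on/off components with additive energy costs and nonincreasing delay costs, the best deterministic competitive ratio for right-sizing is the redundancy index of the service. It is attained by running LCP on each component and dividing the delay cost according to the dual of the program that defines the index. When the costs are monotone and submodular, the original LCP already achieves 3. Thus a large number of components does not by itself make right-sizing harder. The ratio grows when they offer many separate ways of relieving the same delay.

## Appendix A: Analysis of LCP with vectors

This appendix proves Theorem 1. The function $(u-v)^+$ is submodular in $(u,v)$, so $J_t^\theta$ is submodular and lower semicontinuous on $\mathcal X^t$. Its minimizers form a nonempty compact sublattice, which has a greatest element. Write $W_t(\theta)=\min J_t^\theta$, with $W_0=0$ and $y_0=0$.

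We begin with a standard comparison principle [19].

**Lemma 2.** *Let $J$ be submodular. Suppose $J$ and $J+F$ have finite minima and greatest minimizers $X$ and $X'$, respectively. If $F$ is nonincreasing, then $X\le X'$. If $F$ is nondecreasing, then $X'\le X$.*

*Proof:* In the first case, $J(X\wedge X')\ge J(X)$ and submodularity give $J(X\vee X')\le J(X')$. Hence $X\vee X'$ minimizes $J+F$, so $X\le X'$.

In the second case, the optimality of $X'$ and $F(X\wedge X')\le F(X')$ give $J(X\wedge X')\ge J(X')$. Hence $J(X\vee X')\le J(X)$, so $X'\le X$. ∎

In particular, $y_t(\theta)$ is nondecreasing in $\theta$, and so it is measurable.

**Lemma 3.** *For all $t$, $x_t^L\le x_t^*\le x_t^U$.*

*Proof:* Let $V(x)$ be the optimal cost of timeslots $t+1,\dots,T$ starting from $x$. The switching cost $\beta\cdot(y-x)^+$ is nonincreasing in $x$, and adding $\beta\cdot x$ makes it nondecreasing. The same therefore holds for $V$.

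The first $t$ entries of $X^*$ form the greatest minimizer of
$$J_t^0+V(x_t)=J_t^1+\big(V(x_t)+\beta\cdot x_t\big),$$
because every minimizer extends to an optimal schedule. Apply Lemma 2 to each side. ∎

**Lemma 4.** *For all $\theta\in[0,1]$, $\sum_tg_t(y_t(\theta))\le cost(X^*)$.*

*Proof:* We have
$$J_t^\theta=J_{t-1}^\theta+g_t(x_t)+\big[\beta\cdot(x_t-x_{t-1})^+-\theta\beta\cdot(x_t-x_{t-1})\big],\tag{5}$$
and the bracket is nonnegative. Evaluating at the greatest minimizer gives $W_t(\theta)\ge W_{t-1}(\theta)+g_t(y_t(\theta))$. Sum over $t$ and use $W_T(\theta)\le W_T(0)=cost(X^*)$. ∎

*Proof of Theorem 1:* (i) LCP satisfies $x_t^L\le x_t\le x_t^U$, so
$$g_t(x_t)\le e_t(x_t^U)+h_t(x_t^L)\le g_t(x_t^U)+g_t(x_t^L).$$
By Lemma 4, its operating cost is at most $2\,cost(X^*)$.

For the switching cost, fix a coordinate and consider the potential $(x^*-x)^+$, which starts at 0. In each timeslot, let $x^*$ move first. This raises the potential by at most the upward movement of $x^*$. If LCP then moves up, it stops at $x_t^L\le x_t^*$, so the potential falls by the distance moved. If it moves down, it stops at $x_t^U\ge x_t^*$, so the potential stays 0. Thus LCP moves up no more in total than $X^*$ does.

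(ii) By Lemma 4, the expected operating cost is at most $cost(X^*)$. To bound the switching cost, define $W_t'$ and $y_t'$ like $W_t$ and $y_t$, but with the single term $h_t$ removed. Then $W_{t-1}\le W_t'\le W_t$, and Lemma 2 gives $y_t'\le y_t$.

For $0<\theta<1$, the bracket in (5) vanishes only when $x_t=x_{t-1}$. Hence, if $e_t$ is removed as well, the greatest minimizer ends at $y_{t-1}(\theta)$. Restoring $e_t$ and applying Lemma 2 gives $y_t'\le y_{t-1}$. Consequently $(y_t-y_{t-1})^+\le y_t-y_t'$.

The function $W_t$ is concave and Lipschitz, with supergradient $-\beta\cdot y_t(\theta)$ at $\theta$. Thus $\int_0^1\beta\cdot y_t\,d\theta=W_t(0)-W_t(1)$, and likewise for $W_t'$. The expected switching cost in timeslot $t$ is therefore at most
$$W_t(0)-W_t(1)-W_t'(0)+W_t'(1)\le W_t(0)-W_{t-1}(0).$$
These bounds sum to $cost(X^*)$. The convex case follows from Jensen's inequality. ∎

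## Appendix B: Analysis of the lower bound

*Proof of Theorem 2:* We first treat $w=0$. Choose $h\in\mathcal H$, a state $z$, and a feasible solution $\mu$ of (3) with total weight $m>c$. Let $L=\sum_x\mu_xh(x)$, so that $L$ is finite and $L\le h(z)$. Let $\epsilon>0$ be small. The constants in $O(\cdot)$ may depend on $h,z,\mu,d$ and, in case (i), on $\beta$. They do not depend on $\epsilon$, on $T$ or on the algorithm.

*The instance.* Let $x_t$ denote the algorithm's states. Call timeslot $t$ *busy* if $x_{t-1}\subseteq z$, and *quiet* otherwise. Set $h_t=\epsilon h$ in busy slots and $h_t=0$ in quiet slots. The energy costs are as follows.

- In case (i), $e_{t,j}=\epsilon$ if $j\in x_{t-1}\setminus z$, and $e_{t,j}=0$ otherwise.
- In case (ii), number the components outside $z$ as $1,\dots,n$, and give them $\beta_j=\epsilon^{-j}$ and $e_j=\epsilon^{j+1}$. Components in $z$ have $\beta_j=1$ and $e_j=\epsilon^{n+2}$.

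Since the algorithm is deterministic, this defines a fixed instance. Write $\beta_{\min}=\min_j\beta_j$, which is at least 1 in case (ii).

A *phase* consists of a busy slot and the $\ell\ge0$ quiet slots that follow it. The first slot is busy, so the phases partition time. Within a phase, let $E_j$ be the sum of $e_{t,j}$ over the quiet slots.

*The offline schedules.* For each $x$ with $\mu_x>0$, define a schedule $X^x$. It uses state $x$ in every busy slot and always keeps $z$ active. During the quiet slots of a phase, it keeps $j\in x\setminus z$ active if $E_j\le\beta_j$. Otherwise it lets $j$ sleep until the next busy slot. The constraints of (3) give

$$m\cdot cost(X^*)\le\sum_x\mu_x\,cost(X^x)\le m\beta(N)+\sum_{\text{phases}}B,\tag{6}$$

where
$$B=\epsilon L+2\sum_{j\notin z}\min(\beta_j,E_j)+R.$$
Here $R=0$ in case (i). In case (ii), $R=md(\epsilon^2+\ell\epsilon^{n+2})$ covers the energy in the busy slot and the energy of $z$ in the quiet slots.

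*Comparison within a phase.* Let $A$ be the algorithm's cost in a phase. We claim that
$$B\le(1+O(\epsilon))A.\tag{7}$$

If the algorithm's state in the busy slot is contained in $z$, then $\ell=0$ and $A\ge\epsilon h(z)$. Since $B\le\epsilon L+md\epsilon^2$ and $h(z)>0$, the claim holds.

Otherwise, the algorithm wakes a component outside $z$. Then $A\ge\beta_{\min}$, so $\epsilon L+md\epsilon^2=O(\epsilon)A$. We bound the remaining terms of $B$ separately in the two cases.

In case (i), fix $j\notin z$ with $E_j>0$. This component is asleep just before the phase. During the phase it is woken $n_j\ge1$ times and put to sleep at most $n_j$ times. In each slot with $e_{t,j}=\epsilon$, the algorithm either pays $\epsilon$ for $j$ or puts it to sleep. Its cost for $j$ is therefore at least
$$n_j\beta_j+E_j-n_j\epsilon\ge\Big(1-\frac{\epsilon}{\beta_{\min}}\Big)(\beta_j+E_j)\ge\Big(1-\frac{\epsilon}{\beta_{\min}}\Big)\,2\min(\beta_j,E_j).$$
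Summing over $j$ proves (7).

In case (ii), let $i$ be the largest index outside $z$ that is active during the phase. In each of the first $\ell$ slots of the phase, some component outside $z$ is active, and its energy cost is at least $e_i$. Hence
$$A\ge\beta_i+\ell e_i\ge2\min(\beta_i,E_i).$$
For $j<i$ we have $\beta_j\le\epsilon\beta_i\le\epsilon A$. For $i<j\le n$ we have $E_j\le\epsilon\ell e_i\le\epsilon A$, and likewise $\ell\epsilon^{n+2}\le\epsilon A$. This proves (7).

These estimates also show that $A\ge\eta(\ell+1)$ for some $\eta>0$ independent of the phase and of $T$. So the algorithm's cost is at least $\eta T$. By (6) and (7),
$$m\cdot cost(X^*)\le m\beta(N)+(1+O(\epsilon))\,cost(X).$$
Letting $T\to\infty$ shows that the competitive ratio is at least $m/(1+O(\epsilon))$, which exceeds $c$ for small $\epsilon$.

*Prediction windows.* For $w>0$, replace each slot by a block of $w+1$ slots. In case (i), place the whole operating cost in the last slot of the block. In case (ii), place the delay cost in the last slot and use the energy vector $e/(w+1)$ in all slots. This does not increase the optimal cost.

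At the end of a block, the prediction window contains only slots whose costs are known in advance. An algorithm with window $w$ therefore yields one without a window, which uses the states at the ends of the blocks.

In case (i), the new algorithm pays no more than the old one. In case (ii), its delay and switching costs are no larger. It pays extra energy for $j$ only if the old algorithm woke $j$ within the block, and that extra is at most $e_j\le\epsilon^2\beta_j$. The loss is thus a factor of at most $1+\epsilon^2$, and the lower bound persists. ∎

## Appendix C: Analysis of Priced LCP

*Proof of Lemma 1:* Fix $j$ and drop it from the subscripts. Put $D_t=\Delta_{t-1}+q_t-e_t$, so that $\Delta_t=D_t^+$. The component is active in slot $t$ exactly when $q_t$ reaches its upper limit $r$. By induction, $0\le\Delta_t\le\beta$, and:

- if $j\notin x_{t-1}$, then $D_t\le\beta$, with equality exactly when $j\in x_t$;
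- if $j\in x_{t-1}$, then $D_t\le(\Delta_{t-1}-e_t)^+$, and $D_t\ge0$ exactly when $j\in x_t$.

(a) Let $[a,b]$ be a maximal interval on which PLCP keeps $j$ active. Let $u<a$ be the slot in which $j$ was last put to sleep, or $u=0$ if there is none. Then $\Delta_u=0$. Since $\Delta_t\le\Delta_{t-1}+q_t$ for all $t$,
$$\beta=\Delta_a\le\sum_{t=u+1}^{a}q_t.$$
On $[a,b]$ we have $\Delta_t=D_t$, so
$$\sum_{t=a}^be_t=\sum_{t=a}^bq_t+\Delta_{a-1}-\Delta_b\le\sum_{t=u+1}^bq_t.$$
The intervals $(u,b]$ belonging to different active intervals are disjoint. Adding the two bounds over all of them proves (a).

(b) For all $t$, we have $q_t-e_t\le\Delta_t-\Delta_{t-1}$. On a maximal interval $[a,b]$ during which $Y$ keeps $j$ active, this gives $\sum_{t=a}^bq_t\le\beta+\sum_{t=a}^be_t$. The right side is what $Y$ pays for that interval. ∎

*Proof of Theorem 3:* Write $\rho=\rho(\mathcal H)$ and fix a timeslot $t$. Suppose iteration $i$ uses the state $z^i$, the solution $(p^i,s^i)$ and the step $\tau_i$. Put $v_t=\sum_i\tau_i$.

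When the loop stops, either $h_t(x_t)=0$ or $\sum_i\tau_is^i=1$. Since $z^i\subseteq x_t$, both cases give $h_t(x_t)\le\sum_i\tau_is^ih_t(z^i)$. By linear programming duality, each solution used has value at most $\rho$. Hence

$$h_t(x_t)+2q_t(N)\le\sum_i\tau_i\big(s^ih_t(z^i)+2p^i(N)\big)\le\rho\,v_t.\tag{8}$$

Next, $h_t(x_t^*)$ is finite. The constraint of (4) at $x_t^*\cup z^i$ gives
$$1\le p^i(x_t^*\cup z^i)+s^ih_t(x_t^*\cup z^i)\le p^i(x_t^*)+s^ih_t(x_t^*).$$
Multiplying by $\tau_i$, summing, and using $\sum_i\tau_is^i\le1$ yields

$$v_t\le q_t(x_t^*)+h_t(x_t^*).\tag{9}$$

Applying Lemma 1(a), (8), (9) and Lemma 1(b) in turn, we obtain
$$\begin{aligned}cost(X^{PLCP})&\le\sum_t\big(h_t(x_t)+2q_t(N)\big)\\&\le\rho\sum_t\big(h_t(x_t^*)+q_t(x_t^*)\big)\le\rho\cdot cost(X^*).\end{aligned}$$
Optimality follows from Theorem 2(i). ∎

## Appendix D: Calculation of the index

Throughout, $m$ denotes the total weight of a solution of (3). For the first two proofs, put $U=N\setminus z$ and index the weights by the sleeping set $S=N\setminus x\subseteq U$. The constraints become

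$$\sum_{S\not\ni j}\mu_S\le2\quad(j\in U),\qquad\sum_S\mu_SH(S)\le H(U).\tag{10}$$

*Proof of Corollary 1:* The weights $\mu_\emptyset=2$ and $\mu_U=1$ show that $\rho(h)\ge3$.

Suppose $H$ is fractionally subadditive and $m>2$. By (10), the weights $\mu/(m-2)$ cover each $j\in U$ at least once. Hence $(m-2)H(U)\le\sum_S\mu_SH(S)\le H(U)$, and so $m\le3$.

Conversely, suppose a fractional cover $\nu$ of some $U$ with $H(U)>0$ has cost $\gamma H(U)$, where $\gamma<1$. Let $n\ge1$ be its total weight. Take $\nu/n$, and add weight $1-\gamma/n$ on $U$ and weight $1+1/n$ on $\emptyset$. The sets missing any given $j\in U$ have weight at most $(n-1)/n+1+1/n=2$, and the cost is $H(U)$. Thus (10) holds with $m=3+(1-\gamma)/n>3$. ∎

*Proof of Corollary 2:* Let $\mu$ satisfy (10) with $m\ge3$. Draw $r=\lfloor m\rfloor-1$ sets $S_1,\dots,S_r$ independently from $\mu/m$. The expectation of $\sum_iH(S_i)$ is at most $rH(U)/m$. If the sets cover $U$, subadditivity makes this sum at least $H(U)$. They therefore fail to cover $U$ with probability at least $1-r/m\ge1/m$.

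On the other hand, each $j\in U$ is uncovered with probability at most $(2/m)^r$. Hence $(m/2)^r\le md$, which gives $m\le(1+o(1))\ln d/\ln\ln d$.

For the lower bound, take $r\ge2$ and $n=r(r+1)/2$. Let the components be the $r$-element subsets of $\{1,\dots,n\}$, and let $S_i$ consist of those that do not contain $i$. Define $H(U)$ as the least number of sets $S_i$ needed to cover $U$. This function is nondecreasing and subadditive. A collection of the $S_i$ covers $N$ exactly when it has more than $r$ members, so $H(N)=r+1$.

Give each $S_i$ weight $2/r$. Each component is missing from exactly $r$ of these sets, and the total cost is $2n/r=r+1$. Thus (10) holds for $U=N$ with $m=r+1$. The construction uses $\binom nr\le(e(r+1)/2)^r$ components. Adding components that do not affect $H$ gives the bound for all large $d$. ∎

*Proof of Corollary 3:* If $h(z)>0$, then $N\setminus z$ contains a minimal cut $C$, and every working state meets $C$. Set $p_j=1$ on $C$ and $p_j=0$ elsewhere, with $s=1$ in the soft case and $s=0$ in the hard case. This is feasible for (4), with value at most $2k+1$ or $2k$, respectively.

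Conversely, let $C$ be a minimal cut of size $k$, and let $z=N\setminus C$. By minimality, $z\cup\{j\}$ works for every $j\in C$. Give each of these states weight 2. In the soft case, also give $z$ weight 1. ∎

*Proof of Corollary 4:* Fix $z$ and put $a=1+|z|$. Under $\mu/m$, the mean of $|x\setminus z|$ is at most $2d/m$. Jensen's inequality and the delay constraint give $m(a+2d/m)^{1-\alpha}\le a^{1-\alpha}$. Hence $m\le(1+2d/m)^{\alpha-1}$, that is,
$$m^{\alpha/(\alpha-1)}\le m+2d.$$
Since $m\le2d+1$, this forces $m=o(d)$, and then $m\le(1+o(1))(2d)^{1-1/\alpha}$.

Conversely, take $z=\emptyset$ and $r=\lceil(2d)^{1/\alpha}\rceil$, which is at most $d$ for large $d$. Spread weight $2d/r$ uniformly over the states of size $r$. Each component has weight 2, and the total delay is at most $2d/r^\alpha\le1=h(\emptyset)$. ∎

*Proof of Corollary 5:* Treat the servers as components and order those of each type. For a state $x$, let $\pi_i(x)$ be the length of the initial run of active servers of type $i$. Run PLCP on $\tilde h_t(x)=h_t(\pi(x))$, and use the resulting numbers of active servers. This schedule of counts costs no more than PLCP's schedule. Conversely, activating servers in order turns any schedule of counts into a schedule of sets with the same cost.

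It remains to bound the index. Given $z$ with $\tilde h_t(z)>0$, put price 1 on the first sleeping server of each type that has one, and price 0 elsewhere. Set $s=1/\tilde h_t(z)$, with $1/\infty=0$. Any $x\supseteq z$ with $p(x)=0$ has $\pi(x)=\pi(z)$. This solution is therefore feasible for (4), and its value is at most $2k+1$.

For the lower bound, take one server of each type and the soft requirement that at least one be active. Corollary 3 and Theorem 2 give $2k+1$. ∎
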